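# How Fast is Isomorphism Testing under Bounded Eigenvalue Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue multiplicity is one of the oldest parameters known to make Graph Isomorphism (GI) tractable. For graphs with $n$ nodes and multiplicity at most $k$, the best running time we know of is $k^{O(k)}n^{O(1)}$, obtained in 1999. However, this bound is far worse than Babai's general algorithm when $k$ is large. This paper closes the gap: isomorphism can be tested in time $2^{(\log 2k)^{O(1)}}n^{O(1)}$. We start from an idea in the theory of spectral graph neural networks. Polynomial filters act on each frequency separately, yet the Weisfeiler–Leman test sees everything they compute. We make this comparison quantitative and use it to cover the graph by small invariant families of charts, each rigid up to an abelian group. The remaining problem reduces to linear algebra and to instances of String Isomorphism whose size depends only on $k$. In particular, GI is in polynomial time for multiplicities up to $2^{(\log n)^{1/15}}$, whereas the earlier bound reaches $O(\log n/\log\log n)$.

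## 1 Introduction

A graph with few repeated eigenvalues has restricted symmetry. Babai et al. (1982) turned this fact into an isomorphism test running in time $n^{O(k)}$, where $k$ is the largest multiplicity. Evdokimov & Ponomarenko (1999) improved the time to $k^{O(k)}n^{O(1)}$. Later, Babai (2016) solved GI for all graphs in time $2^{(\log n)^{O(1)}}$, and his method gave much better bounds for several classical parameters, including degree and treewidth.

However, to our knowledge, it has remained open whether eigenvalue multiplicity admits such an improvement. We know of no algorithm running in time $n^{(\log 2k)^{O(1)}}$, or even $2^{o(k)}n^{O(1)}$. One obstacle is that a single eigenspace presents $n$ points in $\mathbb R^k$, and such a point set can encode an arbitrary hypergraph on $k$ vertices. We therefore use all frequencies together, and obtain the running time $2^{(\log 2k)^{O(1)}}n^{O(1)}$, which implies both bounds.

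Our starting point is the analysis of linear spectral GNNs by Wang & Zhang (2022). They show by interpolation that polynomial filters produce every signal when the spectrum is simple and the input contains every frequency. Since the Weisfeiler–Leman (WL) test is at least as discriminative as these filters, it must then separate all nodes. We prove that part of this conclusion survives multiple eigenvalues. Within a WL color class, a signal placed on two nodes cannot concentrate on few frequencies. As a result, any two nodes are separated by a $1/(2k)$ fraction of their class, and the separating nodes are cheap to individualize.

Next, we turn this local statement into global structure. We show that the automorphism group embeds into a product of wreath products $B\wr \mathrm{Sym}(q)$, where $B$ is abelian and $q$ is quasipolynomial in $k$. This product can be computed without knowing any automorphism. Finally, we find the automorphism group inside it, treating small primes with Babai's algorithm and large primes with linear algebra.

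## 2 Preliminaries

Logarithms have base 2. We write $\delta_y$ for the indicator vector of node $y$. A *projector* on $\mathbb C^V$ always means an orthogonal projector.

### 2.1 Graph Isomorphism and Coherent Colorings

A *graph* $\mathcal G$ is a set $V$ of $n$ nodes with a coloring of $V\times V$. This covers simple, directed and edge-colored graphs. Isomorphisms preserve colors. An object is *invariant* if it is preserved by the automorphism group $\mathrm{Aut}(\mathcal G)$.

A coloring $c$ of $V\times V$ is *coherent* if:

1. no color occurs both on and off the diagonal;
2. $c(x,y)$ determines $c(y,x)$;
3. for all colors $r,s$, the number of $z$ with $c(x,z)=r$ and $c(z,y)=s$ depends only on $c(x,y)$.

The two-dimensional WL algorithm computes the coarsest coherent refinement $c$ of the input in polynomial time. This refinement has the same automorphisms as the input.

We use the following standard facts (Chen & Ponomarenko, 2019). The classes of nodes with equal $c(x,x)$ are called *fibers*. Each color class is a biregular relation between two fibers. Inside one fiber, a color $r$ has equal in-degree and out-degree $\nu_r$, its *valency*. Write $\nu(x,y)=\nu_{c(x,y)}$. For nodes of one fiber,

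$$\nu(x,y)=\nu(y,x),\qquad \nu(x,z)\le \nu(x,y)\,\nu(y,z). \tag{1}$$

### 2.2 Graph Signal Filters and Multiplicity

Let $A_r$ be the indicator matrix of color $r$. The complex span $\mathcal A$ of these matrices contains $I$ and is closed under products and adjoints.

**Definition 2.1.** A **shift operator** of $\mathcal G$ is a Hermitian matrix $M\in\mathcal A$. The graph has **multiplicity at most $k$** if it has a shift operator whose eigenvalues all have multiplicity at most $k$.

The adjacency matrix, Laplacian and normalized Laplacian of a simple graph are all shift operators, so a bound for any one of them suffices. A *filter* is a matrix $g(M)$ with $g$ a polynomial. Every filter lies in $\mathcal A$, so it is constant on WL colors. Interpolation then gives the following.

**Proposition 2.2.** *Let $M$ be a shift operator with multiplicities at most $k$. Its spectral projectors $E_\lambda$ lie in $\mathcal A$. Moreover, every projector in $\mathcal A$ is a sum of pairwise orthogonal projectors in $\mathcal A$ of rank at most $k$.*

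### 2.3 Permutation Groups

Permutation groups are given by generators. Kernels of actions and preimages of subgroups are computable in polynomial time, and generating sets can be kept of polynomial size (Seress, 2003). We use one deep result, as a black box.

**Theorem 2.3** (Babai, 2016; exponent by Helfgott, 2017). *Given $G\le\mathrm{Sym}(m)$ and a coloring of the $m$ points, the subgroup of $G$ preserving the coloring can be computed deterministically in time $2^{O(\log^3 2m)}$ times a polynomial in the input length.*

## 3 Related Work

### 3.1 Isomorphism and Eigenvalue Multiplicity

Babai et al. (1982) enumerate the symmetries of each eigenspace and combine them through a tower of groups, a method also developed by Furst et al. (1980). Fürer (1995) avoids numerical computation. The closest work is that of Evdokimov & Ponomarenko (1999), who use coherent algebras to obtain fixed-parameter tractability, also for colored digraphs. The same authors bound valencies and base sizes of primitive coherent algebras in terms of multiplicities (Evdokimov & Ponomarenko, 1997). We keep the coherent algebra and the tower of groups. In contrast to these algorithms, we never enumerate a number of candidates exponential in $k$.

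### 3.2 Parameterized Versions of Babai's Algorithm

Running times $n^{(\log d)^{O(1)}}$ are known when $d$ is the maximum degree (Grohe et al., 2018), the treewidth (Wiebking, 2020), or the order of an excluded minor (Grohe et al., 2020). In our bound, the exponent of $n$ is an absolute constant. Appendix A compares the bounds that apply to eigenvalue multiplicity.

### 3.3 Filters and the WL Test

Wang & Zhang (2022) relate the universality of filters to the WL test. They also study filter bases that are orthonormal for the spectral density of the signal, and such a basis appears in our proof of Proposition 4.2. Related rank arguments occur for controllable graphs (Godsil, 2012) and circulants (Verbitsky & Zhukovskii, 2025). On the other hand, no fixed level of the WL hierarchy decides isomorphism even for simple spectrum (Hordan et al., 2026; Maehara, 2026). Refinement alone therefore cannot give our result.

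## 4 Distinguishing Power of Filters

In this section, we state the **main theorem** and develop its spectral part. Appendix B contains every proof.

**Theorem 4.1.** *Given $k$ and two $n$-node graphs, the first of multiplicity at most $k$, one can decide deterministically whether they are isomorphic in time*

$$2^{O(\log^{15}2k)}\,n^{O(1)}.$$

*Generators of the automorphism group of the first graph can be found in the same time.*

Every graph has multiplicity at most $n$. A dependence on $k$ better than quasipolynomial would therefore improve on quasipolynomial time for general GI.

We use the following parameters throughout:

$$t=\lfloor\log 2k\rfloor,\qquad \varepsilon=(2k)^{-t-1},\qquad D=(2k)^{2t},\qquad \ell=\lfloor\log D\rfloor. \tag{2}$$

Note that $\ell\ge2$, and that $\ell$ and $\log(1/\varepsilon)$ are $O(\log^2 2k)$. Below, $X$ is a fiber and $N=|X|$.

### 4.1 Separating Two Nodes

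A node $z$ *separates* $y$ and $y'$ if $c(z,y)\ne c(z,y')$. Counting separating nodes goes back to Babai (1981). We also need their valencies to be small, because individualizing $z$ after $y$ creates $\nu(y,z)$ branches.

**Proposition 4.2.** *Suppose $\mathcal G$ has multiplicity at most $k$.*

1. *At least $N/(2k)$ colors in $X\times X$ have valency at most $2k$.*
2. *Any distinct $y,y'\in X$ are separated by at least $N/(2k)$ nodes $z\in X$ with $\nu(z,y)\le 2k$.*

Intuitively, a projector of rank at most $k$ in $\mathcal A$ has constant diagonal on $X$, of value at most $k/N$. The signal $\delta_y-\delta_{y'}$ thus spreads over many frequencies. Many orthogonal filters respond to it, and so many colors must tell $y$ from $y'$.

### 4.2 Labeling Many Nodes

Consider a coherent coloring $\tilde c$ with two fibers $\Omega$ and $X$. A color in $\Omega\times X$ is a **label** if it is the graph of a function $\pi:\Omega\to X$. Once $\omega\in\Omega$ is fixed, every node of

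$$F_\omega=\{\pi(\omega):\pi\text{ is a label}\}$$

has a unique name.

**Proposition 4.3.** *Suppose $\mathcal G$ has multiplicity at most $k$. In time $(Dn)^{O(1)}$, one can find one of the following:*

1. *a partition of $X$ into at least two nonempty invariant sets;*
2. *an invariant set $\Omega\subseteq X^{t+1}$ with $|\Omega|\le DN$, and an invariant coherent coloring $\tilde c$ with fibers $\Omega$ and $X$ that has at least $\varepsilon N$ labels.*

In the first case, we refine the graph by the partition and start again. This preserves $\mathrm{Aut}(\mathcal G)$ and only enlarges $\mathcal A$, so the multiplicity stays at most $k$. There are fewer than $n$ restarts. We may therefore assume the second case for every fiber. By biregularity, each label then takes each value exactly $|\Omega|/N\le D$ times.

## 5 Choice of Charts

The sets $F_\omega$ are large, but we have no bound on their number in terms of $k$. This section replaces them by a small invariant family.

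### 5.1 A Small Invariant Cover

A set is **closed** if it is a nonempty intersection of one or more sets $F_\omega$.

**Proposition 5.1.** *A strict chain of closed sets has at most $\ell+1$ members.*

Short chains let us round each node to a robust closed set. Each robust set has a substantial probability of being exactly the intersection of $\ell+1$ random sets $F_\omega$, so there are few of them. The argument is in the spirit of Bergman & Lenstra (1989) and of global stability in learning theory (Bun et al., 2020).

**Proposition 5.2.** *In time $(Dn)^{O(1)}$, one can compute an invariant family of at most $\min(N,K_1)$ closed sets covering $X$, where $K_1=(4\ell^2/\varepsilon)^{\ell+1}$.*

We call these sets **charts**.

### 5.2 Symmetries of a Chart

A chart may still have many symmetries, but a large subgroup of them is abelian. Groups with small character degrees are known to have abelian subgroups of small index (Isaacs & Passman, 1964; Gluck, 1985). We need an algorithmic version.

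**Proposition 5.3.** *Let $\Gamma\le\mathrm{Sym}(F)$ be given as a list. Suppose its point stabilizers have order at most $D$, and all irreducible constituents of $\mathbb C^F$ have dimension at most $k$. In polynomial time, one can find an abelian subgroup of index at most*

$$K_2=(2Dk^2)^{1+3(\ell+1)\log k}.$$

**Definition 5.4.** An **atlas** consists of a set $F\subseteq V$, a set $Z$ of injections $F\to V$, and an abelian group $B\le \mathrm{Sym}(F)$, such that $g\circ\zeta\circ b\in Z$ for all $g\in\mathrm{Aut}(\mathcal G)$, $\zeta\in Z$ and $b\in B$. The group $B$ acts freely on $Z$. The number of its orbits is the **width** of the atlas.

Take $m$ disjoint cycles of length $p$ as an example. The adjacency matrix has largest multiplicity $2m$, and there are $(2p)^m m!$ automorphisms. Let $F$ be one cycle, $Z$ its $2pm$ embeddings, and $B$ its rotations. This atlas has width $2m$, whatever $p$ is. The following theorem shows that every graph behaves similarly.

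**Theorem 5.5.** *Suppose $\mathcal G$ has multiplicity at most $k$. In time $(Dn)^{O(1)}$, one can list at most $n$ atlases, each of width at most $K_1K_2=2^{O(\log^5 2k)}$, such that every node is in the image of one of their injections.*

## 6 Isomorphism Algorithm

### 6.1 Removing the Abelian Part

An atlas is too large to pass to Theorem 2.3 directly. The next result shows that only its width matters.

**Proposition 6.1.** *Let an abelian group $B$, given as a list, act freely on a set $Y$ with $q$ orbits. Let $G\le\mathrm{Sym}(Y)$ commute with $B$. The subgroup of $G$ preserving a given coloring of $Y$ can be computed in time $2^{O(\log^3 2q)}$ times a polynomial in the input length.*

### 6.2 Computation of the Automorphism Group

The algorithm has four steps.

1. Compute the atlases $(F_i,Z_i,B_i)$ of Theorem 5.5.
2. Let $W_i$ be the group of all permutations of $Z_i$ commuting with $B_i$. It is the wreath product $B_i\wr\mathrm{Sym}(q_i)$, where $q_i$ is the width. Set $H=\prod_i W_i$.
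3. For each pair $i,j$, including $i=j$, color $(\zeta,\zeta')\in Z_i\times Z_j$ by the array
$$\big(c(\zeta(u),\zeta'(u'))\big)_{u\in F_i,\ u'\in F_j}. \tag{3}$$
Use Proposition 6.1 to replace $H$ by its subgroup preserving this coloring.
4. For each generator $h$ of $H$, output the map $\zeta(u)\mapsto(h\zeta)(u)$ on $V$.

To compare two graphs, we run this algorithm on their union. Appendix B.9 proves correctness and the time bound.

## 7 Conclusion

We show that Graph Isomorphism is fixed-parameter tractable in the eigenvalue multiplicity with quasipolynomial dependence on the parameter. The proof turns the comparison between polynomial filters and the WL test into a separation bound, and then into a cover by atlases of small width. We have not optimized the exponent 15, and we do not address canonical forms.

## A Existing Algorithms

*Table 1. Isomorphism tests for $n$-node graphs of multiplicity at most $k$.*

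| Algorithm | Running time | Range in which the bound is polynomial |
|---|---|---|
| Babai et al. (1982) | $n^{O(k)}$ | $k=O(1)$ |
| Evdokimov & Ponomarenko (1999) | $k^{O(k)}n^{O(1)}$ | $k=O(\log n/\log\log n)$ |
| Babai (2016) | $2^{O(\log^3 n)}$ | none |
| Theorem 4.1 | $2^{O(\log^{15}2k)}n^{O(1)}$ | $k=2^{O((\log n)^{1/15})}$ |

## B Proofs

### B.1 Proof of Proposition 2.2

By interpolation, some polynomial $g$ equals 1 at $\lambda$ and 0 at the other eigenvalues of $M$. Hence $E_\lambda=g(M)\in\mathcal A$.

Let $Q\in\mathcal A$ be a nonzero projector. Since $\sum_\lambda QE_\lambda Q=Q$, some $S=QE_\lambda Q$ is nonzero. It is Hermitian and has rank at most $k$. By interpolation again, the projector $P$ onto its range is a polynomial in $S$, so $P\in\mathcal A$. This range lies in the range of $Q$. Thus $Q-P\in\mathcal A$ is a projector of smaller rank, orthogonal to $P$, and induction finishes the proof. ∎

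### B.2 Proof of Proposition 4.2

Let $\mathcal A_X$ consist of the matrices in $\mathcal A$ supported on $X\times X$, with inner product $\mathrm{tr}(S^*T)/N$. The matrices $A_r/\sqrt{\nu_r}$, for the colors $r$ in $X\times X$, form an orthonormal basis.

By Proposition 2.2, the identity on $X$ is a sum $P_1+\dots+P_m$ of pairwise orthogonal nonzero projectors in $\mathcal A_X$ of rank at most $k$. Put $w_j=\mathrm{rank}(P_j)/N\le k/N$. The matrices $P_j/\sqrt{w_j}$ are orthonormal, and $m\ge N/k$.

*Part 1.* The number of colors is $\dim\mathcal A_X\ge m\ge N/k$. Their valencies sum to $N$, so at most $N/(2k)$ of them exceed $2k$.

*Part 2.* Let $u=\delta_y-\delta_{y'}$. We compute the squared Hilbert–Schmidt norm of the map $S\mapsto Su$ in the color basis, and bound it below using the projectors:

$$\sum_r\frac{\|A_ru\|^2}{\nu_r}\ \ge\ \sum_j\frac{\|P_ju\|^2}{w_j}\ \ge\ \frac Nk\|u\|^2=\frac{2N}{k}.$$

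The sets $\{z:c(z,y)=r\}$ and $\{z:c(z,y')=r\}$ have the same size. Therefore,

$$\|A_ru\|^2=2\,\big|\{z:c(z,y)=r\ne c(z,y')\}\big|.$$

Substituting gives

$$\sum_{z\in X\text{ separating }y,y'}\frac1{\nu(z,y)}\ \ge\ \frac Nk.$$

The terms with $\nu(z,y)>2k$ contribute at most $N/(2k)$ in total. Every other term is at most 1, so there are at least $N/(2k)$ of them. ∎

### B.3 Proof of Proposition 4.3

Fix $z_0\in X$ and let $U=\{z\in X:\nu(z_0,z)\le4k^2\}$. Given $z_1,\dots,z_i$, an *$i$-cell* is a class of nodes $y\in X$ with the same vector $(c(z_0,y),\dots,c(z_i,y))$.

We choose $z_1,\dots,z_t\in U$ and families $\mathcal C_i$ of $i$-cells with three properties:

- $|\mathcal C_i|\ge N/(2k)^{i+1}$;
- each cell in $\mathcal C_i$ has size at most $\max(1,2k/2^i)$;
- each node $y$ of these cells has $\nu(z_0,y)\le 2k$.

Part 1 of Proposition 4.2 provides $\mathcal C_0$, and also shows that $|U|\ge N/(2k)$.

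Suppose $\mathcal C_i$ is given. Call $z\in U$ *good* for a cell if the cell is a singleton or $z$ separates two of its nodes. By part 2 of Proposition 4.2 and Equation (1), each cell in $\mathcal C_i$ has at least $N/(2k)$ good nodes. As $|U|\le N$, some node $z_{i+1}$ is good for at least $|\mathcal C_i|/(2k)$ cells. From each of these cells, keep a smallest $(i+1)$-cell inside it. This gives $\mathcal C_{i+1}$.

Since $2k/2^t<2$, the family $\mathcal C_t$ consists of at least $\varepsilon N$ singletons. Define

$$\Omega_0=\{(x_0,\dots,x_t)\in X^{t+1}:\ c(x_0,x_i)=c(z_0,z_i)\text{ for all }i\}.$$

This set is invariant. It has at most $N(4k^2)^t=DN$ elements and can be listed directly.

Now color the pairs of $X\sqcup\Omega_0$, using disjoint palettes for the four kinds of pairs. Pairs in $X\times X$ keep their color. A pair $((x_0,\dots,x_t),y)$ receives $(c(x_0,y),\dots,c(x_t,y))$. Each of the other two kinds receives a single color. Run WL to obtain $\tilde c$. The group $\mathrm{Aut}(\mathcal G)$, acting coordinatewise on tuples, preserves the initial coloring and hence $\tilde c$.

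If $X$ splits into several fibers, we have the first case. Otherwise, let $\Omega$ be the fiber of $\omega=(z_0,\dots,z_t)$ and restrict $\tilde c$ to $X\sqcup\Omega$. For each $\{y\}\in\mathcal C_t$, the color $\tilde c(\omega,y)$ has out-degree one, so it is a label. Different nodes $y$ give different labels. ∎

### B.4 Proof of Proposition 5.1

Let $Y_0\supsetneq\dots\supsetneq Y_s$ be closed sets. Choose $\omega_0$ with $F_{\omega_0}\supseteq Y_0$. For $j\ge1$, since $Y_j$ is closed, we can choose $\omega_j$ such that $F_{\omega_j}$ contains $Y_j$ but not $Y_{j-1}$. Put

$$\mathcal L_j=\{\text{labels }\pi:\ \pi(\omega_0)\in F_{\omega_0}\cap\dots\cap F_{\omega_j}\}.$$

The intersection here contains $Y_j$ and, for $j\ge1$, does not contain $Y_{j-1}$. Hence $\mathcal L_0\supsetneq\dots\supsetneq\mathcal L_s\ne\emptyset$.

For $\alpha,\beta\in\Omega$, write $\alpha\sim_j\beta$ if $\pi(\alpha)=\pi(\beta)$ for all $\pi\in\mathcal L_j$. By coherence, this depends only on $\tilde c(\alpha,\beta)$. Since $\Omega$ is a fiber, all classes of $\sim_j$ have the same size $e_j$. Each label takes each value at most $D$ times, so $e_s\le D$.

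The relation $\sim_{j-1}$ refines $\sim_j$. It suffices to show that it does so strictly. Then $e_j\ge2e_{j-1}$, which gives $2^s\le D$ and $s\le\ell$.

Consider

$$R=\{\alpha\in\Omega:\ \tilde c(\alpha,\omega_j)=\tilde c(\omega_0,\omega_j)\}.$$

For $\alpha\in R$ and any label $\sigma$, coherence gives

$$\tilde c(\omega_j,\sigma(\alpha))=\tilde c(\omega_j,\sigma(\omega_0)).$$

If $\sigma\in\mathcal L_j$, then $\sigma(\omega_0)\in F_{\omega_j}$. The displayed color is then a label, which forces $\sigma(\alpha)=\sigma(\omega_0)$. Thus $\alpha\sim_j\omega_0$ for every $\alpha\in R$.

Now take $\pi\in\mathcal L_{j-1}\setminus\mathcal L_j$ and put $y=\pi(\omega_0)$. Then $y\notin F_{\omega_j}$, so some $y'\ne y$ has $\tilde c(\omega_j,y')=\tilde c(\omega_j,y)$. By coherence, the colored triangle $(\omega_j,\omega_0,y)$ has a copy $(\omega_j,\alpha,y')$. Here $\alpha\in R$ and $\pi(\alpha)=y'\ne\pi(\omega_0)$. Hence $\alpha\sim_j\omega_0$ but $\alpha\not\sim_{j-1}\omega_0$. ∎

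### B.5 Proof of Proposition 5.2

For nonempty $Y\subseteq X$, let $p(Y)$ be the fraction of $\omega\in\Omega$ with $Y\subseteq F_\omega$. If $p(Y)>0$, let $\overline Y$ be the intersection of these sets $F_\omega$. It is closed, and $p(\overline Y)=p(Y)$.

Each label takes the value $y$ on a $1/N$ fraction of $\Omega$, and distinct labels never agree at any $\omega$. Hence $p(\{y\})\ge\varepsilon$ for every $y\in X$.

Put $\eta=1/(2\ell^2)$. For a closed set $Y$, define

$$Y^+=\{z\in X:\ p(Y\cup\{z\})\ge(1-\eta)\,p(Y)\}\supseteq Y.$$

First, we prove that

$$p(Y^+)\ge(1-\ell\eta)\,p(Y). \tag{4}$$

Choose nodes $y_1,y_2,\dots$ from $Y^+$, each outside the closure of $Y$ and the earlier choices. For $j\le\ell+1$, the union bound gives

$$p(Y\cup\{y_1,\dots,y_j\})\ge(1-j\eta)\,p(Y)>0.$$

These closures therefore exist and increase strictly. By Proposition 5.1, the process stops with $j\le\ell$. The last closure contains $Y^+$, which proves Equation (4).

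Next, for each $y\in X$, start from $Y=\overline{\{y\}}$ and repeat $Y\leftarrow\overline{Y^+}$ until nothing changes. There are at most $\ell$ changes. The final closed set $F=F(y)$ satisfies

$$y\in F,\qquad F^+=F,\qquad p(F)\ge(1-\ell\eta)^\ell\varepsilon\ge\varepsilon/2.$$

The construction makes no choices, so $F(gy)=gF(y)$ for every automorphism $g$. The sets $F(y)$ thus form an invariant cover with at most $N$ members, computable in time $(Dn)^{O(1)}$.

Finally, we bound their number by $K_1$. Draw $\omega_0,\dots,\omega_\ell$ independently and uniformly from $\Omega$, and put $I_j=F_{\omega_0}\cap\dots\cap F_{\omega_j}$. Fix one final set $F$. Call draw $j$ *successful* if $F_{\omega_j}\supseteq F$ and, in case $j\ge1$ and $I_{j-1}\ne F$, also $I_j\ne I_{j-1}$.

For every $z\notin F=F^+$, the probability that $F_\omega$ contains $F$ but misses $z$ exceeds $\eta\,p(F)$. Hence each draw succeeds with probability at least $\eta\varepsilon/2$, conditioned on any successful earlier draws.

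If all draws succeed, then $I_\ell=F$. Otherwise, $I_0\supsetneq\dots\supsetneq I_\ell\supsetneq F$ would contradict Proposition 5.1. Therefore,

$$\Pr[I_\ell=F]\ge(\eta\varepsilon/2)^{\ell+1}=1/K_1.$$

These events are disjoint for different sets $F$, so there are at most $K_1$ of them. ∎

### B.6 Proof of Proposition 5.3

Both hypotheses pass to every subgroup $\Delta\le\Gamma$. An orbit of $\Delta$ has at least $|\Delta|/D$ points. Its permutation module embeds in the regular module, so each irreducible constituent has dimension and multiplicity at most $k$. Hence $\Delta$ has at least $|\Delta|/(Dk^2)$ irreducible characters, and as many conjugacy classes.

Put $R=2Dk^2$. At most $|\Delta|/R$ classes have size greater than $R$, so at least $|\Delta|/R$ classes have size at most $R$. Thus either the center of $\Delta$ has index at most $R$, or some noncentral $g\in\Delta$ has a centralizer $C_\Delta(g)$ of index at most $R$.

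Start with $\Delta=\Gamma$. In the first case, output the center. Otherwise, replace $\Delta$ by $C_\Delta(g)$ and repeat. It remains to show that there are at most $3(\ell+1)\log k$ replacements. We use the potential

$$\Phi(\Delta)=\sum_{\chi\in\mathrm{Irr}(\Delta)}\frac{\chi(1)^2}{|\Delta|}\log\chi(1)\ \ge 0.$$

*Initial value.* A point stabilizer in $\Gamma$ has order at most $D$, and fixing a further moved point at least halves the order. So some tuple in $F^{\ell+1}$ has trivial stabilizer. The regular module therefore embeds in $(\mathbb C^F)^{\otimes(\ell+1)}$, which is a sum of submodules of dimension at most $k^{\ell+1}$. Hence $\Phi(\Gamma)\le(\ell+1)\log k$.

*One replacement.* Let $\Delta'=C_\Delta(g)$ with $g$ noncentral. Draw $\chi\in\mathrm{Irr}(\Delta)$ with probability $\chi(1)^2/|\Delta|$. Then draw $\psi\in\mathrm{Irr}(\Delta')$ with probability $\langle\chi|_{\Delta'},\psi\rangle\,\psi(1)/\chi(1)$. By Frobenius reciprocity, the marginal probability of $\psi$ is $\psi(1)^2/|\Delta'|$.

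In the representation with character $\chi$, let $p_\theta$ be the fraction of the dimension occupied by the $\theta$-eigenspace of $g$. Since $g$ is central in $\Delta'$, it acts as a scalar in the representation with character $\psi$. Given $\chi$, this scalar is $\theta$ with probability $p_\theta$, and in that case $\psi(1)/\chi(1)\le p_\theta$.

Parseval's identity on $\langle g\rangle$ and column orthogonality of characters give

$$\mathbb E\,\frac{\psi(1)}{\chi(1)}\le\mathbb E\sum_\theta p_\theta^2
=\frac1{|\langle g\rangle|}\sum_{h\in\langle g\rangle}\mathbb E\,\frac{|\chi(h)|^2}{\chi(1)^2}
=\frac1{|\langle g\rangle|}\sum_{h\in\langle g\rangle}\frac{|C_\Delta(h)|}{|\Delta|}\le\frac34.$$

The last step holds because at least half of the elements of $\langle g\rangle$ are noncentral in $\Delta$. By Jensen's inequality,

$$\Phi(\Delta')-\Phi(\Delta)\le\log(3/4)<-1/3.$$

This bounds the number of replacements as required. ∎

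### B.7 Proof of Theorem 5.5

After the restarts of Section 4.2, we treat each fiber $X$ separately. For a chart $F$ and each $\omega$ with $F\subseteq F_\omega$, the map $y\mapsto\tilde c(\omega,y)$ is an injection from $F$ to the labels. Let $\Lambda_F$ be the nonempty set of these injections.

For charts $F,F'$ of $X$, let $\mathrm{Iso}(F,F')$ consist of the bijections $g:F\to F'$ that preserve $c$ and satisfy $\Lambda_{F'}\circ g=\Lambda_F$. These maps are closed under composition and inversion. Every automorphism $g$ of $\mathcal G$ restricts to an element of $\mathrm{Iso}(F,gF)$.

Fix $\varphi\in\Lambda_F$. A map $g\in\mathrm{Iso}(F,F')$ is determined by $\varphi\circ g^{-1}\in\Lambda_{F'}$. We can therefore list $\mathrm{Iso}(F,F')$ by testing at most $DN$ candidates.

We check the hypotheses of Proposition 5.3 for $\Gamma=\mathrm{Iso}(F,F)$.

- If $g\in\Gamma$ fixes $y$, then $\varphi\circ g^{-1}$ gives $y$ the label $\varphi(y)$. At most $D$ tuples $\omega$ do so. Hence point stabilizers have order at most $D$.
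- The $F\times F$ submatrices of the projectors $E_\lambda$ are constant on colors, so they commute with $\Gamma$. They have rank at most $k$ and sum to the identity. Their ranges are thus submodules of dimension at most $k$ that span $\mathbb C^F$. Hence every irreducible constituent has dimension at most $k$.

Choose one chart $F$ from each isomorphism class. Let $B\le\Gamma$ be the subgroup given by Proposition 5.3, and put $Z=\bigcup_{F'}\mathrm{Iso}(F,F')$. Then $(F,Z,B)$ is an atlas of width at most $K_1|\Gamma:B|\le K_1K_2$.

There are at most $n$ charts in total, and they cover $V$. By Equation (2), $\log K_1=O(\log^4 2k)$ and $\log K_2=O(\log^5 2k)$. ∎

### B.8 Proof of Proposition 6.1

*Reduction to sets.* Let $s$ be the coloring. The *profile* of $y\in Y$ is the function $b\mapsto s(yb)$ on $B$. Choose one point from each $B$-orbit. For each of their profiles $f$, let $T_f$ be the set of all points of $Y$ with profile $f$.

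If $g\in G$ preserves $s$, it preserves profiles, because it commutes with $B$. Conversely, if $g$ preserves the profile of a chosen point $y$, it preserves $s$ on the orbit $yB$. It therefore suffices to stabilize the at most $q$ sets $T_f$ in turn.

Fix $T=T_f$, and let $B'$ be the subgroup of translations preserving $f$. The set $T$ meets each $B$-orbit either in nothing or in one $B'$-orbit.

*Reduction to a prime.* Choose a chain $B=B_0>B_1>\dots>B_r=B'$ with prime indices. Let $G_i$ be the stabilizer in $G$ of $T_i=TB_i$. Then $G_{i+1}\le G_i$, and we want $G_r$. Theorem 2.3, applied to the action on the $q$ orbits, gives $G_0$.

Suppose $G_i$ is known, and let $p=|B_i:B_{i+1}|$. Let $J$ be the group induced by $G_i$ on $T_i/B_{i+1}$. The cyclic group $B_i/B_{i+1}$ acts freely on this set with $m\le q$ orbits and commutes with $J$. The subset $T_{i+1}/B_{i+1}$ is a transversal of these orbits. We need its stabilizer in $J$, whose preimage is $G_{i+1}$.

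*Small primes.* If $p\le q$, the domain has at most $q^2$ points, and we apply Theorem 2.3.

*Large primes.* If $p>q$, identify the domain with $\{1,\dots,m\}\times\mathbb F_p$ so that the transversal is the zero section. Each $g\in J$ acts on sections $v\in\mathbb F_p^m$ by

$$v\mapsto\bar g v+\tau_g,\qquad\text{where}\quad \tau_{gh}=\tau_g+\bar g\tau_h$$

and $\bar g$ is a permutation matrix. We want the subgroup $\{g:\tau_g=0\}$.

The set $C=\{\tau_g:\bar g=I\}$ is a subspace preserved by $\bar J=\{\bar g:g\in J\}$. We compute it from the kernel of $g\mapsto\bar g$. Since $p>m$, the prime $p$ does not divide $|\bar J|$. By Maschke's theorem, some matrix $\Pi$ satisfies

$$\Pi\bar g=\bar g\Pi\ \ (g\in J),\qquad \Pi C=0,\qquad (I-\Pi)\mathbb F_p^m\subseteq C.$$

These conditions are linear, and the first need only be imposed on generators. So we can compute such a matrix, and its kernel is $C$.

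The vector $\Pi\tau_g$ depends only on $\bar g$. Averaging $\Pi\tau_{gh}=\Pi\tau_g+\bar g\,\Pi\tau_h$ over $\bar h\in\bar J$ shows that some vector $a$ satisfies

$$\Pi\tau_g=a-\bar g a\qquad\text{for all }g\in J. \tag{5}$$

For fixed $a$, the elements $g$ satisfying Equation (5) are closed under products. Hence we can find $a$ by solving the equation on generators.

Now $\tau_g\in C$ if and only if $\bar ga=a$. Regard $a$ as a coloring of $m$ points. Theorem 2.3 then gives $J'=\{g\in J:\tau_g\in C\}$.

Follow each generator $g$ of $J'$ by the translation $-\tau_g$, which belongs to $J$. The resulting elements fix the zero section, and their linear parts generate $\bar J'$. The stabilizer of the zero section lies in $J'$ and maps injectively to $\bar J'$. These elements therefore generate it.

In total, we make polynomially many calls to Theorem 2.3, each on at most $q^2$ points. All other steps take polynomial time, since $p\le|Y|$. ∎

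### B.9 Proof of Theorem 4.1

*Correctness.* Let $H$ be the group at the end of step 3 in Section 6.2, and let $h\in H$. Every node has the form $\zeta(u)$. Since $h$ preserves the arrays (3),

$$c\big((h\zeta)(u),(h\zeta')(u')\big)=c\big(\zeta(u),\zeta'(u')\big).$$

The color of a pair determines whether its two nodes are equal. Hence the map $\zeta(u)\mapsto(h\zeta)(u)$ is well defined and injective, and it preserves $c$. This defines a homomorphism $H\to\mathrm{Aut}(\mathcal G)$.

Conversely, an automorphism $g$ permutes each $Z_i$ by $\zeta\mapsto g\circ\zeta$. This permutation commutes with $B_i$ and preserves the arrays (3). The homomorphism is therefore surjective, and step 4 outputs generators of $\mathrm{Aut}(\mathcal G)$.

*Running time.* In step 3, the action of $H$ on $Z_i\times Z_j$ commutes with the free action of $B_i\times B_j$, which has at most $(K_1K_2)^2$ orbits. This also holds for $i=j$. We apply Proposition 6.1 to the induced group and take the preimage in $H$.

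There are at most $n^2$ pairs, and all domains have size $(Dn)^{O(1)}$. The total time is

$$(Dn)^{O(1)}\,2^{O(\log^3(K_1K_2))}=2^{O(\log^{15}2k)}\,n^{O(1)}.$$

*Two graphs.* Let $\mathcal G_1,\mathcal G_2$ have node sets $V_1,V_2$, where $\mathcal G_1$ has multiplicity at most $k$. Form their disjoint union, give all pairs between the two sides one new color, and run WL. The graphs are isomorphic exactly when some automorphism of the union exchanges the sides. If some color occurs a different number of times in $V_1\times V_1$ and $V_2\times V_2$, we therefore reject.

Otherwise, consider the block-diagonal matrices in the algebra $\mathcal A$ of the union. Restriction to $V_1$ is an injective algebra homomorphism on them. It preserves adjoints and halves traces. The restricted coloring is a coherent refinement of $\mathcal G_1$, so the image contains every shift operator of $\mathcal G_1$.

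Such an operator and its spectral projectors thus lift to the union, and the ranks of the projectors double. Hence the union has multiplicity at most $2k$. We compute generators of its automorphism group and accept if one of them exchanges the sides. ∎
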